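# Scalarization in Multi-Task Learning with Task-Specific Inputs: Sharp Limits of Full Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear scalarization trains a multi-task model on a weighted sum of losses. For linear networks with $k$ tasks and shared inputs, Hu et al. (2023) gave sign conditions under which it reaches the whole Pareto front at widths $1$ and $k-1$. Their analysis needs the input covariances of the tasks to be proportional, and they asked whether this can be relaxed. We determine how far it can. The sign conditions alone tolerate no relaxation: under an arbitrarily small covariance mismatch, the reachable part of the front can take essentially any shape. With unrestricted mismatch the same is true of the feasible region, whose possible shapes we characterize at all widths simultaneously. Our main result is that a positive margin in the sign conditions restores full exploration, and we find the exact margin required. It depends on the relative condition number $\kappa$ of the covariances, but not on the number of tasks or features. At width $1$, a sufficient margin exists precisely when $\kappa\le9$. At width $k-1$, a correlation of $4/5$ suffices for every $\kappa$, and no smaller constant does.

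## 1 Introduction

Multi-task learning (MTL) fits several tasks with one shared representation and a separate head for each task (Caruana, 1997). The usual training method, *linear scalarization*, minimizes a weighted sum of the losses. Specialized multi-task optimizers instead treat the losses as separate objectives (Sener and Koltun, 2018), although well-tuned scalarization often matches them in experiments (Kurin et al., 2022; Xin et al., 2022).

Hu et al. (2023) approached this debate by asking whether scalarization achieves *full exploration*, that is, whether every Pareto optimum minimizes some weighted sum. They studied linear networks of width $q$ whose $k$ tasks share their inputs. For $q=1$, full exploration holds if the Gram matrix of the optimal predictions is entrywise non-negative up to sign flips (condition C1). For $q=k-1$, it holds if the inverse Gram matrix has this property (condition C2). Under two regularity assumptions, these conditions are also necessary.

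Tasks often come with their own data sets. Hu et al. note that their analysis extends to proportional input covariances, and they leave any further relaxation open. Proportionality is a strong requirement, since it typically fails even for independent samples from one distribution. We therefore ask:

> *How different can the inputs of the tasks be before the guarantee of full exploration is lost?*

Let $\kappa\ge1$ measure the mismatch between the covariances, with $\kappa=1$ meaning proportional. Let $\rho\in[0,1]$ be the margin, measured as a correlation, by which C1 or C2 holds. Section 2 gives the definitions. Write

$$\eta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau=\sqrt{\frac{1-\rho}{1+\rho}}.$$

Our main result is that $(\kappa,\rho)$ guarantees full exploration **if and only if**

$$\tau+2\eta\le1\quad(q=1),\qquad\qquad \tau(1+2\eta)\le1\quad(q=k-1).\tag{1}$$

The sufficiency theorem of Hu et al. is the endpoint $(\kappa,\rho)=(1,0)$ of these two curves. In detail:

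1. We characterize the feasible regions that arise with task-specific inputs, up to arbitrarily small error and jointly over all widths. Only the obvious constraints apply (Section 3.1).
2. We show that C1 and C2 fail under any mismatch. Scalarization can be confined to all-or-nothing models at every width, and to approximately any prescribed set at width one (Section 3.2).
3. We construct, for every $k\ge2$, a counterexample at every $(\kappa,\rho)$ violating (1), and we prove full exploration whenever (1) holds (Section 3.3).

## 2 Preliminaries

**Problem setup.** We use the linear model of Wu et al. (2020) with $k\ge2$ tasks. Task $i$ has inputs $X_i\in\mathbb R^{n_i\times p}$ of full column rank and labels $y_i$. Put

$$\Sigma_i=X_i^\top X_i,\qquad b_i=X_i^\top y_i,\qquad \theta_i=\Sigma_i^{-1}b_i,$$

and assume $\theta_i\ne0$. Any $\Sigma_i\succ0$ and $\theta_i\neq0$ arise from some data, so we specify instances by these quantities.

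A network has a shared layer $W\in\mathbb R^{p\times q}$ and heads $a_i\in\mathbb R^q$. The loss $\|X_iWa_i-y_i\|^2$ equals $\|Wa_i-\theta_i\|_{\Sigma_i}^2$ plus a constant, which we drop. With optimal heads, it depends only on $V=\operatorname{range}(W)$:

$$\ell_i(V)=\min_{w\in V}\|w-\theta_i\|_{\Sigma_i}^2=\|\theta_i\|_{\Sigma_i}^2-\max_{0\ne w\in V}\frac{(b_i^\top w)^2}{w^\top\Sigma_iw}.$$

The *gain* $g_i(V)=1-\ell_i(V)/\|\theta_i\|_{\Sigma_i}^2$ lies in $[0,1]$. It is the largest squared cosine, in the inner product $\Sigma_i$, between $\theta_i$ and a vector of $V$.

**Notation.** We write $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\Delta$ for the probability simplex with vertices $e_1,\dots,e_k$. Squares, roots, absolute values, inequalities, the product $\odot$ and the maximum $\vee$ of vectors are entrywise. The matrices $B$ and $\Theta$ have columns $b_i$ and $\theta_i$.

**Pareto optimality.** A subspace of dimension at most $q$ is a *Pareto optimum* (PO) if no other such subspace is at least as good on every task and better on one. The loss vectors of the POs, or equivalently their gain vectors, form the *Pareto front*. A PO is *reachable* if it minimizes $\sum_i\lambda_i\ell_i$ for some nonzero $\lambda\ge0$. Full exploration means that every PO is reachable. By the supporting hyperplane theorem, it holds whenever the closed set

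$$\mathcal U_q=\{\ell(V):\dim V\le q\}+\mathbb R_+^k$$

is convex.

**Mismatch.** The *mismatch* of an instance is

$$\kappa=\max_{i,j}\frac{\lambda_{\max}(\Sigma_i^{-1}\Sigma_j)}{\lambda_{\min}(\Sigma_i^{-1}\Sigma_j)}.$$

It is unchanged by a change of basis, by rescaling any $\Sigma_i$, and by inverting all of them.

**Margin.** Call a positive semi-definite matrix $K$ with positive diagonal *$\rho$-correlated* if $K_{ij}\ge\rho\sqrt{K_{ii}K_{jj}}$ for all $i,j$. Replacing $y_i$ by $-y_i$ does not change $\ell_i$. We say that a condition below holds if it does after one such choice of signs.

- **C1($\rho$):** $B^\top(\sum_i\pi_i\Sigma_i)^{-1}B$ is $\rho$-correlated for every $\pi\in\Delta$.
- **C2($\rho$):** $\Theta$ has rank $k$, and $\big(\Theta^\top(\sum_i\pi_i\Sigma_i^{-1})^{-1}\Theta\big)^{-1}$ is $\rho$-correlated for every $\pi\in\Delta$.

With shared inputs, these two matrices are the Gram matrix of Hu et al. and its inverse. Thus C1(0) and C2(0) reduce to their C1 and C2. Section 4 gives a test that uses a single $\pi$.

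## 3 Full exploration under covariance mismatch

We first describe the feasible region, then show why a margin is needed, and finally determine the margin.

**Reformulation.** A weight $\lambda_i>0$ can be absorbed by replacing $\Sigma_i$ with $\lambda_i\Sigma_i$ and keeping $\theta_i$. This preserves $\kappa$, C1($\rho$) and C2($\rho$), so consider unit weights. Set

$$(u_i,M_i)=(b_i,\Sigma_i)\ \text{ for }q=1,\qquad (u_i,M_i)=(\theta_i,\Sigma_i^{-1})\ \text{ for }q=k-1.$$

Let $U=[u_1,\dots,u_k]$, $M(\pi)=\sum_i\pi_iM_i$ and $G(\pi)=U^\top M(\pi)^{-1}U$. For $x\in\mathbb R^k\setminus\{0\}$, define

$$\Phi(x)=x^\top G(x^2)x=\max_w\big[2w^\top Ux-w^\top M(x^2)w\big].\tag{2}$$

The maximum is attained only at $w=M(x^2)^{-1}Ux$, and $\Phi$ is invariant under scaling of $x$.

For $q=1$, let $x$ be the vector of heads. The best shared layer is $w$, and the total loss is $\sum_i\|\theta_i\|_{\Sigma_i}^2-\Phi(x)$. So scalarization *maximizes* $\Phi$, and the predictors $Wa_i$ are $x_iw$.

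For $q=k-1$, predictors $\beta_1,\dots,\beta_k$ are realizable exactly when $\sum_ix_i\beta_i=0$ for some $x\ne0$. For fixed $x$, the unique best choice is $\beta_i=\theta_i-x_iM_iw$, with total loss $\Phi(x)$. So scalarization *minimizes* $\Phi$.

Differentiating (2) shows that $x$ is a critical point exactly when

$$G(x^2)x=s\odot x,\qquad\text{where } s_i=w^\top M_iw.\tag{3}$$

### 3.1 The possible shapes of the feasible region

Define the feasible region at width $q$ as

$$\mathcal D_q=\{v\in[0,1]^k: v\le g(V)\text{ for some }V\text{ with }\dim V\le q\}.$$

Call a sequence $D_1,\dots,D_k$ of closed, downward-closed subsets of $[0,1]^k$ *admissible* if

- $e_1,\dots,e_k\in D_1$, and
- $v\vee v'\in D_{a+b}$ whenever $v\in D_a$, $v'\in D_b$ and $a+b\le k$.

Every instance gives an admissible sequence, because one hidden unit fits any single task and two networks can be placed side by side. There is no other constraint.

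**Theorem 3.1.** *A sequence of non-empty closed sets $D_1,\dots,D_k$ is a Hausdorff limit of sequences $\mathcal D_1,\dots,\mathcal D_k$ of linear MTL instances if and only if it is admissible.*

In particular, fix $q$. Any closed, downward-closed subset of the cube that contains the $0/1$ vectors with $q$ ones is a limit of regions $\mathcal D_q$. To extend it to an admissible sequence, let $D_r$ consist of the $r$-sparse vectors for $r<q$, and be the whole cube for $r>q$.

**Proof sketch of Theorem 3.1.** Each desired trade-off receives its own block of features. Each task magnifies the directions that are bad for it, so a mixture of blocks is no better for that task than the worst block in the mixture. A rank count then rules out unintended trade-offs. The full proof is in Appendix A.

### 3.2 Failure under arbitrarily small mismatch

Theorem 3.1 uses a very large mismatch. A small mismatch barely moves the feasible region, but it can still change completely what scalarization reaches.

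**Proposition 3.2.** *For every $k\ge2$ and $\varepsilon>0$, there is an instance with $\kappa\le1+\varepsilon$, satisfying C1(0) and C2(0), such that at every width $1\le q<k$:*

1. *every $v\in[0,1]^k$ with $\sum_iv_i=q$ is within $\varepsilon$ of the gain vector of a PO;*
2. *in every optimum of scalarization, every task with positive weight has gain $0$ or $1$.*

**Remark 3.3.** For two tasks, this failure occurs for *every* non-proportional pair $\Sigma_1,\Sigma_2$ and suitable targets (Appendix B.1). So for two tasks, proportionality is exactly the assumption on the inputs under which the sign conditions suffice.

At width one, the reachable set can be prescribed.

**Theorem 3.4.** *Let $K\subseteq\Delta$ be closed and contain the vertices, and let $\varepsilon>0$. There is an instance with $\kappa\le1+\varepsilon$, satisfying C1(0) and C2(0), such that at width one:*

1. *every point of $\Delta$ is within $\varepsilon$ of the gain vector of a PO;*
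2. *the gain vectors reached with positive weights form a set within Hausdorff distance $\varepsilon$ of $K$.*

**Proof sketch of Theorem 3.4.** For diagonal covariances and disjointly supported targets, $\Phi$ is built from functions $\pi\mapsto1/\langle\sigma,\pi\rangle$. These span a dense subspace of $C(\Delta)$ even when $\sigma$ is nearly constant. We use them to lower a flat front slightly everywhere outside $K$. The full proof is in Appendix B.2.

### 3.3 Necessary and sufficient margins for full exploration

The examples above have no margin. The next lemma shows how a margin offsets mismatch.

**Lemma 3.5.** *Let $q=1$ (resp. $q=k-1$). Suppose that C1($\rho$) (resp. C2($\rho$)) holds and that the corresponding inequality in (1) is strict. Then every positive critical point of $\Phi$ on the unit sphere is a non-degenerate local maximum (resp. minimum).*

**Proof sketch of Lemma 3.5.** In suitable coordinates, the second-order term of $\Phi$ is $\|(A-2C)\zeta\|^2-\|\zeta\|^2$. The margin gives $\|A\zeta\|\le\tau\|\zeta\|$ (resp. $\|A\zeta\|\ge\|\zeta\|/\tau$), and the mismatch gives $\|C\zeta\|\le\eta\|\zeta\|$. The triangle inequality then produces (1). See Appendix C.1.

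We now state the main results, which are proved in Appendices C.2 and C.3.

**Theorem 3.6 (Necessity of the margin).** *Let $k\ge2$ and $q=1$ (resp. $q=k-1$). Suppose that $\kappa\ge1$ and $\rho\in[0,1]$ violate the corresponding inequality in (1). Then some $k$-task instance with mismatch $\kappa$ satisfies C1($\rho$) (resp. C2($\rho$)) and has an unreachable PO.*

**Proof sketch of Theorem 3.6.** We split the tasks into two groups with mirror-image covariances. The symmetric model is a PO. Beyond the threshold, it is worse on every task than the average performance of two nearby models, so no weights select it.

**Theorem 3.7 (Sufficiency of the margin).** *Let $q=1$ (resp. $q=k-1$). Suppose that an instance with mismatch $\kappa$ satisfies C1($\rho$) (resp. C2($\rho$)) and the corresponding inequality in (1). Then $\mathcal U_q$ is convex, and scalarization fully explores the Pareto front. If the inequality is strict, every positive weight vector has unique optimal predictors.*

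**Proof sketch of Theorem 3.7.** The optimizers of $\Phi$ are positive up to a global sign. We deform the covariances until they coincide, at which point there is exactly one positive critical point. By Lemma 3.5, this number never changes along the way. Uniqueness for all positive weights then implies convexity.

## 4 Discussion

**The two widths behave differently.** Solving (1) gives the smallest sufficient margin:

$$\rho_1(\kappa)=\frac{4(\sqrt\kappa-1)}{(\sqrt\kappa-1)^2+4}\quad(\kappa\le9),\qquad\qquad \rho_{k-1}(\kappa)=\frac{4(\kappa-\sqrt\kappa)}{5\kappa-2\sqrt\kappa+1}.$$

| $\kappa$ | $1$ | $9/4$ | $4$ | $9$ | $\to\infty$ |
|---|---|---|---|---|---|
| width $1$ | $0$ | $8/17$ | $4/5$ | $1$ | none |
| width $k-1$ | $0$ | $12/37$ | $8/17$ | $3/5$ | $\to4/5$ |

For $\kappa>9$, exploration can fail at width one even when all the vectors $b_i$ are equal. In contrast, C2($4/5$) suffices at width $k-1$ whatever the mismatch.

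**A second failure mode.** Hu et al. trace the failure of scalarization to points where surfaces meet with different gradients, which requires at least three tasks. With different inputs, two tasks and a single smooth arc are enough. For $k=2$, the front in Proposition 3.2 is
$$t\mapsto\Big(\frac{t}{t+r(1-t)},\ \frac{1-t}{1-t+rt}\Big),\qquad t\in[0,1],$$
with $r=\sqrt\kappa$, and only its endpoints are reachable.

**A test for practitioners.** Let $K(\pi)$ be the matrix in C1 or C2. Suppose that $K(\pi_0)$ is $\rho_0$-correlated for one $\pi_0$, and let $\tau_0$ correspond to $\rho_0$. Then it is enough to check (1) with $\tau=\sqrt\kappa\,\tau_0$.

This follows by the argument behind Wielandt's inequality. Any two mixtures of the $M_i$ have mismatch at most $\kappa$ (Appendix C), so $cK(\pi_0)\preceq K(\pi)\preceq c\kappa K(\pi_0)$ for some $c>0$. Normalize two coordinate vectors $a,a'$ with respect to $K(\pi_0)$. The ratio $\|a-a'\|/\|a+a'\|$ is at most $\tau_0$ in $K(\pi_0)$, hence at most $\tau$ in $K(\pi)$. In the latter inner product this gives $2\langle a,a'\rangle\ge\rho(\|a\|^2+\|a'\|^2)\ge2\rho\|a\|\|a'\|$.

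## 5 Limitations and future directions

**Limitations.** The thresholds are exact as guarantees in terms of $(\kappa,\rho)$. An individual instance beyond them may still be fully explorable. Our positive result covers the two widths studied by Hu et al., while Theorem 3.1 and Proposition 3.2 cover all widths. In Theorems 3.1 and 3.4, the input dimension grows with the accuracy. All results concern training losses of linear networks.

**Future directions.** It would be useful to find the analogue of (1) for $1<q<k-1$, where the heads no longer reduce to one vector. Another question is how much mismatch Theorem 3.1 needs for a given accuracy.

## 6 Related work

**Exploration of the Pareto front.** The closest work is Hu et al. (2023). The question, the two widths and the sign conditions are theirs. So are the ideas of restricting to one sign pattern and of applying the Perron–Frobenius theorem. Other guarantees rely on convex losses (Xin et al., 2022), large model capacity (Wang et al., 2020), or an assumption of hidden convexity (Jiang et al., 2026). We know of no earlier guarantee for under-parametrized linear networks with non-proportional covariances.

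**Task-specific inputs and weighted low-rank approximation.** Wu et al. (2020) study how covariance misalignment affects transfer between tasks. For fixed weights, the training problem is a weighted low-rank approximation, which is NP-hard in general (Gillis and Glineur, 2011). Eliminating one factor, as in (2), is standard in that literature (Manton et al., 2003; Markovsky and Van Huffel, 2007). Rey (2013) numerically follows solutions along a path from the unweighted problem, and observes that the path can miss the optimum. We use a similar path in a regime where it provably does not.

**Positivity and universality.** Lemma C.1 is a special case of Hopf's (1963) inequality, and $\eta$ has the form of Birkhoff's (1957) contraction ratio. Theorem 3.1 is in the spirit of Billera and Bixby (1973), who characterize Pareto surfaces of economies. The functions used for Theorem 3.4 are essentially the mixed logit probabilities of McFadden and Train (2000).

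## 7 Conclusion

The known guarantees for scalarization in linear MTL do not survive any covariance mismatch as they stand. They do survive once the sign conditions hold with a margin, and (1) gives the exact margin needed for any number of tasks and features. Without a margin, scalarization may reach almost any subset of the front. Without any restriction on the tasks, the feasible region may have almost any shape.

## A Omitted details from Section 3.1

**Proof of Theorem 3.1.** Admissibility passes to Hausdorff limits, which proves the *only if* part. For the *if* part, fix an admissible sequence and $\varepsilon>0$, and measure distances in the maximum norm. The sets $D_q$ increase with $q$, since $0\in D_1$.

**Step 1: Construction.** Choose a finite ordered family of pairs $(q_\alpha,v^\alpha)$ with $v^\alpha\in D_{q_\alpha}$. Include an $\varepsilon$-net of every $D_q$ and all the pairs $(1,e_i)$. Let $\mathbb R^p=\bigoplus_\alpha\mathbb R^{q_\alpha}$. In block $\alpha$, choose vectors $f_{1\alpha},\dots,f_{k\alpha}$, any $q_\alpha$ of which are linearly independent.

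Fix a task $i$. Extend $\{f_{i\alpha}\}_\alpha$ to a basis of $\mathbb R^p$. Give $f_{i\alpha}$ the *level* $v_i^\alpha$, and give the added vectors level $0$. List the basis as $f_1,\dots,f_p$ in non-increasing order of level, so that $f_1$ has level $1$. Choose $1=h_1>\dots>h_p>0$ with $h_m$ within $\varepsilon$ of the level of $f_m$.

For an integer $N\ge1$, the linear map $f_m\mapsto N^m\mathbf 1_{[0,h_m]}$ embeds $\mathbb R^p$ in $L^2[0,1]$. Let $\Sigma_i$ be the induced inner product, and let $\theta_i=f_1$.

**Step 2: The desired points are attained.** The squared cosine between $f_m$ and $\theta_i$ is $h_m$. Taking $V$ to be block $\alpha$ therefore gives $g_i(V)\ge v_i^\alpha-\varepsilon$ for all $i$. Hence every point of $D_q$ is within $2\varepsilon$ of $\mathcal D_q$.

**Step 3: No other points are attained.** Let $V_N$ have dimension $q$, and suppose that $g(V_N)\to g^*$ along a sequence $N\to\infty$. Choose Euclidean unit vectors $w_{i,N}\in V_N$ attaining the gains. Along a subsequence, $w_{i,N}\to w_i\ne0$ for all $i$, and the $w_i$ span at most $q$ dimensions.

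Let $f_m$ be the last vector in the basis of task $i$ with nonzero coefficient in $w_i$. The indicator functions are linearly independent, so the image of $w_{i,N}$ has norm $\Omega(N^m)$. The vectors $f_1,\dots,f_{m-1}$ contribute $O(N^{m-1})$ to this image, and the rest of it is supported on $[0,h_m]$. The Cauchy–Schwarz inequality gives $g_i^*\le h_m$.

Consequently, if $g_i^*>\varepsilon$, then $w_i$ is a combination of vectors $f_{i\alpha}$ with $v_i^\alpha\ge g_i^*-\varepsilon$. Let $T_\alpha$ be the set of such tasks for which $\alpha$ is the first block where $w_i$ is nonzero. Put $r_\alpha=\min(|T_\alpha|,q_\alpha)$. These vectors $w_i$ form a block triangular matrix whose diagonal blocks have ranks $r_\alpha$. Hence $\sum_\alpha r_\alpha\le q$.

For non-empty $T_\alpha$, the vector $v^\alpha\odot\mathbf 1_{T_\alpha}$ lies in $D_{r_\alpha}$. Indeed, it is dominated both by $v^\alpha\in D_{q_\alpha}$ and by $\mathbf 1_{T_\alpha}\in D_{|T_\alpha|}$. The maximum of these vectors lies in $D_q$ and dominates $g^*-\varepsilon\mathbf 1$. By compactness, every point of $\mathcal D_q$ is within $2\varepsilon$ of $D_q$ once $N$ is large. ∎

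## B Omitted details from Section 3.2

### B.1 Proofs of Proposition 3.2 and Remark 3.3

Let $p=k$, $\theta_i=e_i$ and $\Sigma_i=rI-(r-1)e_ie_i^\top$, with $r>1$. Then $\kappa=r^2$, and the matrices in C1 and C2 are diagonal. Let $P$ be the Euclidean projection onto $V$. Since $g_i(V)=\max_{0\neq w\in V}w_i^2/w^\top\Sigma_iw$, we have

$$P_{ii}/r\le g_i(V)\le P_{ii}.$$

If $g_i(V)=P_{ii}>0$, the maximizing $w$ must be a multiple of $e_i$, and so $g_i(V)=1$.

By the Schur–Horn theorem (Horn, 1954), every $v\in[0,1]^k$ with sum $q$ is the diagonal of a rank-$q$ projection. Hence some PO has $g\ge v/r$. Also $\sum_ig_i\le q$, so $\|g-v\|_1\le2q(1-1/r)$. This proves part 1 for $r$ near $1$.

For part 2, $\sum_i\lambda_ig_i\le\sum_i\lambda_iP_{ii}$, and the right side is at most the sum of the $q$ largest weights. A coordinate subspace attains this bound. So every optimum has $g_i=P_{ii}$, and hence $g_i\in\{0,1\}$, whenever $\lambda_i>0$.

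For Remark 3.3, diagonalize $\Sigma_1$ and $\Sigma_2$ simultaneously, and pick two coordinates on which their ratios differ. After rescaling these coordinates and $\Sigma_2$, the covariances restrict to $\operatorname{diag}(1,r)$ and $\operatorname{diag}(r,1)$ with $r>1$. Take $\theta_i=e_i$. The other coordinates only add loss, so only the gains $(1,0)$ and $(0,1)$ are reachable. The line through $e_1+e_2$ has two positive gains, so a PO dominating it is unreachable. ∎

### B.2 Proof of Theorem 3.4

**Step 1: Construction.** Put $\gamma=\varepsilon/2$ and $\psi_0(\pi)=\operatorname{dist}(\pi,K)+\gamma\|\pi\|^2$. Consider the functions $\pi\mapsto1/\langle\sigma,\pi\rangle$ on $\Delta$, for $\sigma$ in any small neighborhood of $\mathbf 1$. Their closed span contains their derivatives in $\sigma$ at $\mathbf 1$, which are nonzero multiples of all the monomials in $\pi$. By the Weierstrass theorem, the span is dense in $C(\Delta)$.

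For large $N$, choose $\sigma^1,\dots,\sigma^J$ within $1/N$ of $\mathbf 1$, and real numbers $c_j$, such that $\psi(\pi)=\sum_jc_j/\langle\sigma^j,\pi\rangle$ is uniformly within $1/N$ of $\psi_0$. Then choose $\delta>0$ with $\delta J\max_j|c_j|<1/N$, and set

$$\mu_{ij}=\sigma_i^j/J-\delta c_j=(1+o(1))/J.$$

All $o(1)$ terms are uniform as $N\to\infty$.

Index the features by pairs $(i,j)$. Let $\Sigma_l$ be diagonal, with entry $\sigma_l^j$ at $(i,j)$. Let $b_i$ have entry $\sqrt{\mu_{ij}}$ at each $(i,j)$ and be zero elsewhere. Then $\kappa=1+o(1)$, and the matrices in C1 and C2 are diagonal.

**Step 2: The front.** The $b_i$ are orthogonal with norms $1+o(1)$, and a unit vector $w$ has gains $(1+o(1))(b_i^\top w)^2$. So the gains sum to at most $1+o(1)$, and each point of $\Delta$ is attained up to $o(1)$. Passing to a dominating PO proves part 1.

**Step 3: The reachable set.** Define

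$$F_i(\pi)=\pi_iG_{ii}(\pi)=\pi_i\sum_j\frac{\mu_{ij}}{\langle\sigma^j,\pi\rangle}.$$

On $\Delta$ we have $F(\pi)=\pi+o(1)$ and $\sum_iF_i(\pi)=1-\delta\psi(\pi)$.

After absorbing weights $\lambda>0$, the function $\Phi(x)$ equals $\langle\lambda,F(\pi)\rangle$ with $\pi\propto\lambda\odot x^2$. By (3), an optimum reduces the weighted loss of task $i$ by $2x_iu_i^\top w-x_i^2s_i=x_iu_i^\top w$, which equals $\lambda_iF_i(\pi)$. So the reachable gains are $\pi+o(1)$, where $\pi$ ranges over the maximizers of $\langle\lambda,F\rangle$ on $\Delta$.

Let $\pi$ be a maximizer and $\lambda_i$ the largest weight. Then

$$\lambda_i(1-\delta\psi(\pi))\ge\langle\lambda,F(\pi)\rangle\ge\langle\lambda,F(e_i)\rangle=\lambda_i(1-\delta\psi(e_i)).$$

Hence $\psi(\pi)\le\psi(e_i)$, which gives $\operatorname{dist}(\pi,K)\le\gamma+o(1)$.

Conversely, given $a\in K$, take $\lambda=\mathbf 1+2\delta\gamma a$. Then

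$$\langle\lambda,F(\pi)\rangle=1+\delta\big[\gamma\|a\|^2-\gamma\|\pi-a\|^2-\operatorname{dist}(\pi,K)+o(1)\big].$$

Comparing with $\pi=a$ shows that every maximizer is $a+o(1)$. This proves part 2. ∎

## C Omitted details from Section 3.3

For nonzero $v,v'$, put $r_i=v^\top M_iv/v'^\top M_iv'$. The variational formula for eigenvalues gives

$$\kappa=\max_{v,v'}\ \max_{i,j}\ r_i/r_j.\tag{4}$$

So restricting the $M_i$ to a subspace cannot increase the mismatch. Neither can replacing them by non-negative combinations, whose ratios lie between $\min_ir_i$ and $\max_ir_i$.

### C.1 Proof of Lemma 3.5

We need one estimate for the margin and one for the mismatch.

**Lemma C.1.** *Let $K$ be $\rho$-correlated with $\rho>0$, and suppose that $K\zeta_0=\zeta_0$ for some $\zeta_0>0$. Then all eigenvalues of $K$ on $\zeta_0^\perp$ are at most $\tau^2$.*

*Proof.* By the Perron–Frobenius theorem, $K$ has operator norm $1$. Let $d_i=\sqrt{K_{ii}}$ and $E=K-\frac{2\rho}{1+\rho}dd^\top$. From $\rho d_id_j\le K_{ij}\le d_id_j$ we get $|E_{ij}|\le\tau^2K_{ij}$. Hence $E$ has operator norm at most $\tau^2$. Since $K-E$ has rank one, the second eigenvalue of $K$ is at most $\tau^2$. ∎

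**Lemma C.2.** *For $w\ne0$ and any $z$, put $c_i=z^\top M_iw/w^\top M_iw$ and $d_i=z^\top M_iz/w^\top M_iw$. Under any probability distribution on the tasks, $\operatorname{Var}(c)\le\eta^2\,\mathbb E d$.*

*Proof.* If $z$ is a multiple of $w$, then $c$ is constant. Otherwise, the matrices $N_i=\begin{pmatrix}1&c_i\\c_i&d_i\end{pmatrix}$ are positive definite, and by (4) their mismatch is at most $\kappa$. With $h_i=\sqrt{d_i-c_i^2}$,

$$\frac{h_i^2+h_j^2+(c_i-c_j)^2}{h_ih_j}=\frac{\operatorname{tr}(N_i^{-1}N_j)}{\sqrt{\det(N_i^{-1}N_j)}}\le\sqrt\kappa+\frac1{\sqrt\kappa}=2+4\omega,$$

where $\omega=\eta^2/(1-\eta^2)$. Therefore $(c_i-c_j)^2\le4\omega h_ih_j\le\omega(h_i+h_j)^2$. The intervals $[c_i-\sqrt\omega h_i,\ c_i+\sqrt\omega h_i]$ thus meet pairwise, so they share a point $m$. It follows that

$$\operatorname{Var}(c)\le\mathbb E(c-m)^2\le\omega\,\mathbb Eh^2\le\omega\big(\mathbb Ed-\operatorname{Var}(c)\big).$$

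Rearranging proves the claim, because $\omega/(1+\omega)=\eta^2$. ∎

**Proof of Lemma 3.5.** Strictness in (1) gives $\rho>0$. Let $x>0$ be critical, with $w$ and $s$ as in (3). Since $\Phi(x)>0$, we have $w\ne0$ and $s>0$.

**Step 1: The second-order term.** Expand the bracket in (2) at $(x+\xi,w+z)$. The linear terms vanish, and the quadratic terms are

$$2z^\top U\xi-4\sum_ix_i\xi_i\,z^\top M_iw-\sum_is_i\xi_i^2-z^\top M(x^2)z.$$

Put $H=M(x^2)^{-1/2}$ and $\zeta=\sqrt s\odot\xi$. Let $A$ have columns $Hu_i/\sqrt{s_i}$, and let $C$ have columns $x_iHM_iw/\sqrt{s_i}$. The optimal $z$ is $O(\|\xi\|)$, so maximizing over $z$ yields

$$\Phi(x+\xi)=\Phi(x)+\|(A-2C)\zeta\|^2-\|\zeta\|^2+O(\|\xi\|^3).\tag{5}$$

The scaling direction $\xi=x$ corresponds to $\zeta_0=\sqrt s\odot x$. It therefore suffices to determine the sign of the quadratic term for nonzero $\zeta\perp\zeta_0$.

**Step 2: The matrix $A$.** With $S=\operatorname{diag}(s)$, we have $A^\top A=S^{-1/2}G(x^2)S^{-1/2}$, and (3) says that $A^\top A\zeta_0=\zeta_0$. Positive diagonal scaling preserves correlations. Under C1($\rho$), Lemma C.1 applied to $A^\top A$ gives $\|A\zeta\|\le\tau\|\zeta\|$. Under C2($\rho$), applying it to $(A^\top A)^{-1}$ gives $\tau>0$ and $\|A\zeta\|\ge\|\zeta\|/\tau$.

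**Step 3: The matrix $C$.** Take any $z$, and define $c,d$ as in Lemma C.2. Give task $i$ probability $\zeta_{0,i}^2/\|\zeta_0\|^2$. Then $\|H^{-1}z\|^2=\|\zeta_0\|^2\,\mathbb Ed$. Since $\zeta\perp\zeta_0$,

$$\langle H^{-1}z,C\zeta\rangle=\sum_i\zeta_i\zeta_{0,i}(c_i-\mathbb Ec)\le\|\zeta\|\|\zeta_0\|\sqrt{\operatorname{Var}(c)}\le\eta\|\zeta\|\|H^{-1}z\|.$$

Hence $\|C\zeta\|\le\eta\|\zeta\|$.

For $q=1$, we conclude that $\|(A-2C)\zeta\|\le(\tau+2\eta)\|\zeta\|<\|\zeta\|$. For $q=k-1$, we conclude that $\|(A-2C)\zeta\|\ge(1/\tau-2\eta)\|\zeta\|>\|\zeta\|$. The lemma follows from (5). ∎

### C.2 Proof of Theorem 3.6

Split the tasks into two non-empty groups, labelled $+$ and $-$, of sizes $k_\pm$. Both constructions use the functions

$$f_\pm(z)=\frac{(1\pm\gamma z)^2}{1\pm2cz+z^2},$$

which satisfy

$$\tfrac12\big(f_\pm(z)+f_\pm(-z)\big)=1+\big((\gamma-2c)^2-1\big)z^2+O(z^4).\tag{6}$$

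We also use three elementary facts, with $R_c=\begin{pmatrix}1&c\\c&1\end{pmatrix}$.

- (a) The eigenvalues of $R_{-\eta}^{-1}R_\eta$ are $\kappa^{1/2}$ and $\kappa^{-1/2}$.
- (b) For $0\le t\le1$ and $|c|<1$, the cosine between $(1,t)$ and $(1,-t)$ in the inner product $R_c$ is
$$\frac{1-t^2}{\sqrt{(1+t^2)^2-4c^2t^2}}\ \ge\ \frac{1-t^2}{1+t^2}.$$
- (c) A loss vector that exceeds the average of two attainable loss vectors in every coordinate is unreachable.

**Case 1: $q=1$ and $\tau+2\eta>1$.** Let $p=2$. Give every task in group $\pm$ the data $\Sigma_\pm=R_{\mp\eta}$ and $b_\pm=(1,\pm\tau)$. The mismatch is $\kappa$ by (a). The inverse of any mixture of the covariances is a positive multiple of some $R_c$, so C1($\rho$) holds by (b).

The line through $(1,z)$ reduces the loss of each task in group $\pm$ by $f_\pm(z)$, with $\gamma=\tau$ and $c=-\eta$. At $z=0$, all reductions equal $1$. For every $w$,

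$$\sum_\pm\big[(b_\pm^\top w)^2-w^\top\Sigma_\pm w\big]=-2(1-\tau^2)w_2^2\le0.$$

So if one reduction exceeds $1$, the other is below $1$. Hence $z=0$ is a PO. Since $\gamma-2c>1$, it is unreachable by (6) and (c).

**Case 2: $q=k-1$ and $\tau(1+2\eta)>1$.** Choose $t$ with $1/(1+2\eta)<t<\tau$. Let $p=k$ and $\theta_i=e_i$. For $n\in\mathbb R^k$, let $n_\pm$ be the sum of its coordinates in group $\pm$, and let $n^\circ$ be $n$ with the two group means subtracted. Put $S=n_++n_-$ and $D=n_+-n_-$. For a task in group $\pm$, define $\Sigma_i^{-1}=M_\pm$ by

$$n^\top M_\pm n=S^2\pm2\eta tSD+t^2D^2+\varepsilon\|n^\circ\|^2,\qquad0<\varepsilon\le1.$$

In the coordinates $(S,tD,\sqrt\varepsilon\,n^\circ)$, this form is $R_{\pm\eta}\oplus I$. So it is positive definite, and the mismatch is $\kappa$.

The matrix in C2 is $M(\pi)$. At $\varepsilon=0$, its correlations are $1$ within a group, and by (b) they are at least $(1-t^2)/(1+t^2)>\rho$ across the groups. By compactness of $\Delta$, C2($\rho$) holds for small $\varepsilon>0$.

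The hyperplane $n^\perp$ has losses $\ell_i=n_i^2/n^\top M_\pm n$. For $n^\circ=0$, $S=1$ and $D=z/t$, these equal $f_\pm(z)/(4k_\pm^2)$, with $\gamma=1/t$ and $c=\eta$. For every $n$,

$$\sum_\pm\frac1{k_\pm}\sum_{i\in\text{group }\pm}\big(4k_\pm^2n_i^2-n^\top M_\pm n\big)\ge2(1-t^2)D^2+(4-2\varepsilon)\|n^\circ\|^2\ge0.$$

So if some loss is below its value at $z=0$, another is above. Hence $z=0$ is a PO. Finally, $1<\gamma<1+2\eta$ and $\eta<1$ give $|\gamma-2c|<1$. The PO is unreachable by (6) and (c). ∎

### C.3 Proof of Theorem 3.7

In Steps 1–3, we assume that the inequality in (1) is strict, so that $\rho>0$. Then $G(\pi)$ has positive entries for $q=1$, and $Q(\pi)=G(\pi)^{-1}$ has positive entries for $q=k-1$.

**Step 1: Optimizers are positive up to sign.** First, every critical point $x\ge0$ is strictly positive. For $q=1$, this follows from $s\odot x=G(x^2)x>0$. For $q=k-1$, injectivity of $U$ gives $s>0$, and then $x=Q(x^2)(s\odot x)>0$.

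It remains to exclude optimizers with entries of both signs. For $q=1$, such a vector has $\Phi(|x|)>\Phi(x)$.

For $q=k-1$, let $x$ minimize $\Phi$ and write $Q=Q(x^2)$. Let $y$ maximize $2y^\top|x|-y^\top Qy$ over $y\ge0$. The optimality conditions give

$$x':=Qy\ge|x|,\qquad y^\top Qy=y^\top|x|.$$

In particular, $G(x'^2)\preceq G(x^2)$. Choose $\sigma\in\{\pm1\}^k$ with $\sigma\odot x=|x|$, and put $\tilde y=\sigma\odot y$. Then

$$\Phi(x')\le x'^\top Q^{-1}x'=2y^\top|x|-y^\top Qy\le2\tilde y^\top x-\tilde y^\top Q\tilde y\le x^\top Q^{-1}x=\Phi(x).$$

By minimality, equality holds throughout. Since $Q$ has positive entries, equality in the second inequality forces $\tilde y=\pm y$. Equality in the third forces $x=Q\tilde y$. Hence $x=\pm x'$, which has one sign.

**Step 2: There is one positive critical point.** Keep $U$ fixed, and for $t\in[0,1]$ put

$$M_i^t=tM_i+(1-t)\bar M,\qquad\bar M=\tfrac1k\sum_jM_j.$$

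Every mixture of the $M_i^t$ is a mixture of the $M_i$, so the margin condition persists. By (4), the mismatch does not increase. Thus Step 1 and Lemma 3.5 apply to each of the resulting functions $\Phi^t$.

The set of pairs $(t,x)$ with $x\ge0$, $\|x\|=1$ and $\nabla\Phi^t(x)=0$ is compact. At each such pair, $x$ is strictly positive and non-degenerate. By compactness and the implicit function theorem, the number of these critical points is finite and locally constant in $t$. It is therefore constant.

At $t=0$, the function $\Phi^0$ is the Rayleigh quotient of $U^\top\bar M^{-1}U$. This matrix or its inverse has positive entries, so it has exactly one positive unit eigenvector. Hence $\Phi=\Phi^1$ has exactly one positive critical point on the sphere.

By Step 1, the optimizer of $\Phi$ is unique up to scaling, so the optimal predictors are unique. Absorbing the weights gives the same conclusion for every $\lambda>0$.

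**Step 3: Convexity.** Let $\mathcal L$ be the compact set of vectors $\ell(V)$ with $\dim V\le q$, and let $v\in\operatorname{conv}\mathcal L$. Let $v^N$ minimize $v'\mapsto\sum_i\exp\big(N(v_i'-v_i)\big)$ over $\operatorname{conv}\mathcal L$. Comparing with $v'=v$ gives $v_i^N\le v_i+(\log k)/N$.

The gradient at $v^N$ is a positive vector $\lambda$, and $v^N$ minimizes $\langle\lambda,\cdot\rangle$ over $\operatorname{conv}\mathcal L$. By Step 2, this functional has a unique minimizer on $\mathcal L$, which is then its only minimizer on the convex hull. So $v^N\in\mathcal L$. Letting $N\to\infty$ gives $v\in\mathcal U_q$. Thus $\mathcal U_q=\operatorname{conv}\mathcal L+\mathbb R_+^k$ is convex.

**Step 4: Equality in (1).** The vector $\ell(V)$ depends continuously on the instance, uniformly in $V$. Convexity of $\mathcal U_q$ therefore passes to limits, and it suffices to approximate the instance by ones for which (1) is strict.

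If $\kappa>1$, use the matrices $M_i^t$ with $t\uparrow1$. For $t<1$, each is a strictly positive combination of all the $M_j$. The new ratios in (4) then lie strictly between $\min_ir_i$ and $\max_ir_i$, unless these two coincide. By compactness, the new mismatch is strictly below $\kappa$, while the margin is preserved.

If $\kappa=1$, equality means $\rho=0$, which is the case of Hu et al. (2023, Theorem 3.10). After rescaling and a change of basis, all $\Sigma_i=I$. Then $\mathcal U_q$ depends only on $G=\Theta^\top\Theta$, and we may take $\Theta=G^{1/2}$. Adding $\varepsilon\mathbf 1\mathbf 1^\top$ to $G$ (resp. $G^{-1}$) creates a positive margin, and we let $\varepsilon\to0$.

In all cases $\mathcal U_q$ is convex, so every PO is reachable. ∎
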